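# A Data-Rate Law Determines How Many Exploratory Demonstrations Prevent Compounding Error in Continuous Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Pfrommer, Pan, Matni and Simchowitz showed that action chunking prevents exponential compounding error in open-loop stable systems, and that noise injection prevents it in unstable ones. We determine how much exploration an unstable system requires. Suppose that, around a demonstrated trajectory, the open-loop dynamics expand at most $r$ directions at rate $\Lambda>1$, while the other directions and the expert's closed loop contract at rate $\rho<1$. With $m\ge r$ exploratory demonstrations, the optimal worst-case factor by which errors grow per step is exactly

$$\max\big\{1,\ (\Lambda^r\rho^m)^{1/(r+m)}\big\}.$$

With $m<r$ it is $\Lambda$. The lower bound holds for all policies and all interactive collection rules, even given subexponentially many clean demonstrations. The upper bound is attained by alternating open-loop replay with expert recovery, then fitting action chunks by ridge regression. Noise injection can be arbitrarily far from optimal: even when $r=1$, it may give no improvement in the rate until $m$ reaches the action dimension.

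## 1 Introduction

In continuous control, an imitator's rollout error can exceed its error on expert data by a factor exponential in the horizon [2]. Zhang et al. [1] give two remedies. If the system is stable in open loop, it suffices to execute predicted actions in chunks. Otherwise, one can perturb the expert's actions with white noise in some of the demonstrations.

These results treat instability as present or absent. They do not say how many exploratory demonstrations a given amount of instability costs. The authors of [1] suggest that a limited number should suffice, and that white noise already supervises the directions that matter. They leave open the sharp role of control-theoretic quantities, the design of perturbations, and the value of iterative interaction. We address these questions for imitation in a neighborhood of a demonstrated trajectory.

**Contributions.**

- **A lower bound for every learner (Theorem 1).** No collection rule or policy class beats the rate above. In particular, compounding is exponential if $m<r$ or $m\log(1/\rho)<r\log\Lambda$.
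- **A lower bound for noise injection (Theorem 2).** With one unstable direction and $d_u$ actuators, $d_u-1$ noise-injected demonstrations can leave the rate at $\Lambda$.
- **A matching algorithm (Theorem 3).** The rate in Theorem 1 is attainable. Compounding is polynomial once $m\ge r$ and $m\log(1/\rho)>r\log\Lambda$.

For example, take $r=1$, $\Lambda=2$ and $\rho=0.9$. Seven exploratory demonstrations suffice in every dimension. In the worst case six do not, and noise injection needs at least $d_u$.

**Surprising Takeaways.**

> **A demonstration has a capacity.** The threshold resembles the data-rate theorem of networked control. The system produces up to $r\log\Lambda$ nats of instability per step, and each demonstration offsets $\log(1/\rho)$ of them.

> **The expert can hide the unstable directions.** Noise injection explores the expert's closed loop, where the instability has already been cancelled. Suspending the expert's feedback lets the unstable directions emerge.

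> **Interaction does not improve the exponent.** The lower bound covers DAgger and DART. The matching algorithm never rolls out a learned policy during collection.

## 2 Preliminaries

Consider dynamics $x_{t+1}=f_t(x_t,u_t)$ with $x_t\in\mathbb R^{d_x}$ and $u_t\in\mathbb R^{d_u}$, a deterministic expert $\pi_t^\star$, and a horizon $T$. Our upper bound allows time dependence. Our lower bounds use time-invariant systems, as in [1].

The *reference* $(\bar x_t,\bar u_t)$ is the expert's trajectory from a nominal state $\bar x_1$. The initial distribution $D$ is supported within distance $\varepsilon$ of $\bar x_1$. Let $A_t,B_t$ be the Jacobians of $f_t$ along the reference, and let $K_t$ be that of $\pi_t^\star$. Put $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{s,s}=I$.

**Definition 2.1.** Let $\Lambda>1$, $\rho\in(0,1)$ and $L\ge1$. An *$(r,\Lambda,\rho,L)$-system* has three properties.

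1. The maps $f_t,\pi_t^\star$ and their Jacobians are $L$-Lipschitz.
2. The closed loop $x_{t+1}=f_t(x_t,\pi_t^\star(x_t)+w_t)$ is exponentially incrementally input-to-state stable (EISS). That is, any two trajectories satisfy, for $s\le t$,
$$\|x_t-x_t'\|\le L\rho^{t-s}\|x_s-x_s'\|+L\sum_{i=s}^{t-1}\rho^{t-1-i}\|w_i-w_i'\|.$$
3. There are orthogonal projections $P_t$ of rank at most $r$ such that, for $s\le t$,
$$\|\Phi_{t,s}\|\le L\Lambda^{t-s},\qquad \|(I-P_t)\Phi_{t,s}\|\le L\rho^{t-s}.$$

The first two properties are the assumptions of [1, Section 4], with Lipschitz dynamics. The third interpolates between the two regimes of [1]. It holds with $r=0$ for open-loop EISS dynamics, and always holds with $r=d_x$ and $\Lambda\ge L$. We assume $r\ge1$ throughout.

**Definition 2.2.** An *$(n,m)$-learner* knows $(r,\Lambda,\rho,L)$, but not the system or the projections. It receives the reference and $n$ clean expert demonstrations started from $D$. It then runs $m$ *exploratory episodes* in sequence, each from a fresh draw of $D$. At every step it sees $x_t$ and $\pi_t^\star(x_t)$ exactly, and chooses any action using everything seen so far. Finally it outputs a policy, which may be randomized and history-dependent.

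**The compounding rate.** Run the learned policy and the expert from the same fresh initial state, and set

$$\mathrm{Err}=\min\Big\{1,\ \max_{t\le T}\big(\|x_t-x_t^\star\|+\|u_t-u_t^\star\|\big)\Big\}.$$

The trajectory error $\mathsf J_{\rm Traj}$ of [1] lies between $\frac12\mathbb E\,\mathrm{Err}^2$ and $T\,\mathbb E\,\mathrm{Err}^2$. Prediction on expert data is easy here: replaying $\bar u_t$ has total squared on-expert error $\mathsf J_{\rm Demo}\le L^4\varepsilon^2/(1-\rho^2)$. Thus $\mathrm{Err}/\varepsilon$ measures compounding.

Call $\Gamma\ge1$ *achievable* if, for each $L$ and $d_u$, some learner guarantees $\mathrm{Err}\le\mathrm{poly}(T)\,\Gamma^T\varepsilon$ with probability at least $1/2$. The guarantee must hold for all $T$, all $\varepsilon$, and all $(r,\Lambda,\rho,L)$-systems of any state dimension.

The following results motivate ours. We do not use them in proofs.

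**Theorem A** (informal; [1, 2]).

1. For open-loop EISS dynamics, suitable chunked policies satisfy $\mathsf J_{\rm Traj}\lesssim\mathsf J_{\rm Demo}$ on clean data.
2. For unstable dynamics, every learner restricted to clean data can suffer exponential compounding.
3. On a mixture of clean data and data with small injected noise of scale $\sigma$, smooth policies satisfy $\mathsf J_{\rm Traj}\lesssim T\sigma^{-2}\mathsf J_{\rm Demo}$.

The second statement concerns $m=0$, and the third concerns population loss. We determine the rate at every finite $m$.

**Additional Notation.** Norms are Euclidean or operator norms. We write

$$\Gamma_m=\begin{cases}\Lambda,&m<r,\\ (\Lambda^r\rho^m)^{1/(r+m)},&m\ge r.\end{cases}$$

## 3 Each Demonstration Offsets a Bounded Amount of Instability

To measure an unstable direction precisely, an episode must excite it well above the traces left by earlier perturbations. The new excitation leaves its own trace, which fades only at rate $\rho$. In a bounded state space, this limits how often precise measurements can be made.

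**Theorem 1.** Let $1<\Gamma<\Gamma_m$. There are $L$ and $T_0$, depending only on $(r,m,\Lambda,\rho,\Gamma)$, such that the following holds for all $T\ge T_0$, $n\ge0$ and

$$(n+1)\Gamma^{-T}\le\varepsilon\le1.$$

There is a family of time-invariant $(r,\Lambda,\rho,L)$-systems with a common reference, a common $D$, $d_u=r$ and $d_x=O(r+(n+m+1)^2)$. Every $(n,m)$-learner has $\mathrm{Err}=1$ with probability at least $3/4$ on some member of this family.

At the smallest permitted $\varepsilon$, the trajectory error therefore exceeds the attainable on-expert error by a factor $\Omega(\Gamma^{2T}/(n+1)^2)$.

The proof, in Appendix A, tracks two quantities. Let $V_t$ be the volume spanned by the $m$ exploratory deviations from the reference. Let $d_t$ be the distance from the deployed deviation to their span. We show, up to losses that can be made arbitrarily small in the exponent, that

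$$d_t\,V_t^{1/r}\quad\text{grows by a factor }\Lambda\rho^{m/r}\text{ per step.}$$

The learner can slow the growth of $d_t$ only by increasing $V_t$. The product starts near $\varepsilon^{1+m/r}$ and must stay bounded, which yields $\Gamma_m$.

> **Key Findings**
> - The necessary number of demonstrations can far exceed both $r$ and $d_u$ when the expert recovers slowly.
> - Exact labels, adaptive collection and unrestricted policies do not remove this cost.

## 4 Coasting and Recovering Attains the Optimal Rate

### 4.1 Noise Injection Is Suboptimal

A *noise-injection learner* executes $u_t^i=\pi_t^\star(x_t^i)+w_t^i$ in episode $i$, where the array $(w_t^i)$ is drawn before any data are seen. Its law is arbitrary, so the noise may be anisotropic, multiscale, or correlated across times and episodes. The output policy is unrestricted.

**Theorem 2.** Let $1<\Gamma<\Lambda$ and $d\ge1$. There are $L,T_0\le(2d)^c$, with $c$ depending only on $(\Lambda,\rho,\Gamma)$, such that the following holds for all $T\ge T_0$, $n\ge0$ and $(n+1)\Gamma^{-T}\le\varepsilon\le1$.

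There is a family of time-invariant $(1,\Lambda,\rho,L)$-systems with $d_u=d$. Every noise-injection $(n,m)$-learner with $m<d$ has $\mathrm{Err}=1$ with probability at least $3/4$ on some member of this family.

The proof is in Appendix B.1.

### 4.2 A Sharp Upper Bound

We describe the method when $m\ge r$ and $\Lambda^r\rho^m<1$. A change of scale handles the other cases. Let $t_j=1+j\ell$ and $J=\lfloor(T-1)/\ell\rfloor$. Choose groups in round-robin order:

$$I_j=\{(j-1)r+1,\dots,jr\}\pmod m.$$

**Practice 1 (Coast and Recover).** For $1\le j\le J$, each episode $i\in I_j$ *coasts* during the $h\le\ell$ steps before $t_j$. It ignores the expert and plays

$$u_t^i=\bar u_t+\sigma_{i,j-1}\,\rho^{\,t-t_{j-1}}z_t^i,\qquad t_j-h\le t<t_j,$$

where the $z_t^i$ are independent standard Gaussian vectors. At all other times, episodes follow the expert.

The parameters $\ell,h,\sigma_{i,j}$, and $\lambda$ below, are deterministic. They are specified in Appendix B.2.

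The learned policy tracks a *plan*: any prediction $(\tilde x_t,\tilde u_t)_{t\le T}$ of the expert's trajectory made from $x_1$. Its on-expert error is

$$\eta=\max_{t\le T}\max\{\|\tilde x_t-x_t^\star\|,\|\tilde u_t-u_t^\star\|\}.$$

The reference is a plan with $\eta\le L^2\varepsilon$. Clean data may supply a much better one.

**Practice 2 (Ridge Regression on Chunks).** Let $X_t$ and $U_t$ have columns $x_t^i-\bar x_t$ and $u_t^i-\bar u_t$, using the executed actions. For $t_j\le t<t_{j+1}$, play

$$u_t=\tilde u_t+\hat K_t(x_{t_j}-\tilde x_{t_j}),\qquad \hat K_t=U_t\big(X_{t_j}^\top X_{t_j}+\lambda^2I\big)^{-1}X_{t_j}^\top.$$

This policy replays a linear combination of the demonstrations. The unexplained part of the deviation evolves in open loop. Coasting ensures that, when this part grows, it grows into the span of the demonstrations.

Two constraints determine the coasting time. The unexplained part shrinks if $\Lambda^{\ell-h}\rho^h\ll1$. The demonstrations stay near the reference if $\rho^\ell(\Lambda/\rho)^{hr/m}\ll1$. Both can hold exactly when $\Lambda^r\rho^m<1$.

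**Theorem 3.** Let $\Gamma\ge1$ satisfy $\Gamma>\Gamma_m$, and let $\delta\in(0,1)$. There are a $(0,m)$-learner and a number

$$Q\le\big(2LT(m+1)d_u/\delta\big)^c,$$

with $c$ depending only on $(\Lambda,\rho,\Gamma,m/r)$, such that the following holds on every $(r,\Lambda,\rho,L)$-system with $\varepsilon\le\Gamma^{-T}/Q$. With probability at least $1-\delta$, simultaneously for all $x_1$ within $\varepsilon$ of $\bar x_1$ and all plans,

$$\mathrm{Err}\le Q\,\Gamma^T\eta.$$

If $m\ge r$ and $m\log(1/\rho)>r\log\Lambda$, one may take $\Gamma=1$.

**Corollary 4.1.** For any clean-data budget with $\log(n+1)=o(T)$, the infimum of the achievable rates is $\max\{1,\Gamma_m\}$.

*Proof.* Using the reference as the plan gives $\mathrm{Err}\le L^2Q\Gamma^T\varepsilon$. This inequality is trivial when $\varepsilon>\Gamma^{-T}/Q$. Conversely, Theorem 1 with $\varepsilon=(n+1)\Gamma^{-T}$ excludes every rate below $\Gamma$, for each $1<\Gamma<\Gamma_m$. ∎

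> **Key Findings**
> - Chunking handles the stable directions, so exploration is needed only for the unstable ones.
> - On the systems of Theorem 2, a number of demonstrations independent of $d$ gives $\mathrm{poly}(d,T)$ amplification. Noise injection needs at least $d$.

## 5 Related Work

**Compounding error.** Simchowitz, Pfrommer and Jadbabaie [2] proved exponential lower bounds for clean data. We follow their strategy of hiding the expert's off-distribution feedback, and extend it to learners that explore. DAgger [3], DART [4] and TaSIL [5] obtain additional supervision from rollouts, shaped noise and derivatives. Lazzati et al. [6] analyze chunking and delay without exponential decay of errors. Goyal [7] finds empirically that confidently open-loop stable states are uncommon. To our knowledge, no earlier result determines the compounding exponent as a function of the exploration budget.

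**Control from few trajectories.** Sultangazin et al. [8] stabilize known feedback-linearizable systems by periodically selecting an affine combination of $d_x+1$ demonstrations. Practice 2 uses that idea with demonstrations that need not span the state space.

Hu, Wierman and Qu [9] stabilize a linear time-invariant system with a number of samples nearly linear in its unstable dimension; see also [10]. Letting the state align with the unstable subspace in open loop is central to [9], and Practice 1 borrows it. In their setting, all samples concern one matrix. Here the linearization may change at every step, and the demonstrations must stay near the reference throughout. These requirements produce the factor $\log\Lambda/\log(1/\rho)$.

**Techniques.** Our threshold parallels data-rate theorems [11], although our model has no communication constraint. The coverage argument adapts randomized range finding [12]. Gaussian conditioning under adaptive queries is standard in matrix-query lower bounds [13]. Lemma A.2 is an elementary version of a bound in [14].

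## 6 Discussion and Limitations

Our results concern the neighborhood of one reference. A broad initial distribution would require applying the method in each cell of a cover. The polynomial in Theorem 3 is not optimized, and its degree diverges at the threshold. At equality, $\Lambda^r\rho^m=1$ with $m\ge r$, we prove only subexponential compounding.

The exponent is a worst case over the constant $L$: in Theorem 1, $L$ grows as $\Gamma$ approaches $\Gamma_m$. The state dimension of the hard systems grows with $n$, though not with $T$. Theorem 1 also uses that episodes start from $D$, so it does not cover simulators with exact state resets. The time-invariant constructions use a deterministic clock with an exponentially large initial value. All their other coordinates remain bounded.

We report no experiments. Determining the rate for a general spectrum of growth and decay rates remains open.

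## References

1. T. Zhang, D. Pfrommer, C. Pan, N. Matni, M. Simchowitz. Action chunking and exploratory data collection yield exponential improvements in behavior cloning for continuous control. arXiv:2507.09061.
2. M. Simchowitz, D. Pfrommer, A. Jadbabaie. The pitfalls of imitation learning when actions are continuous. arXiv:2503.09722.
3. S. Ross, G. Gordon, J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. AISTATS, 2011.
4. M. Laskey, J. Lee, R. Fox, A. Dragan, K. Goldberg. DART: Noise injection for robust imitation learning. CoRL, 2017.
5. D. Pfrommer, T. Zhang, S. Tu, N. Matni. TaSIL: Taylor series imitation learning. NeurIPS, 2022.
6. F. Lazzati, K. Stachowicz, W. Chen, A. M. Metelli, A. Wagenmaker, S. Levine. Why does action chunking improve behavioral cloning performance in robotic control? arXiv:2608.02547.
7. A. Goyal. Measuring the stability assumption behind action chunking. arXiv:2610.01626.
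8. A. Sultangazin, L. Pannocchi, L. Fraile, P. Tabuada. Learning to control from expert demonstrations. arXiv:2203.05012.
9. Y. Hu, A. Wierman, G. Qu. On the sample complexity of stabilizing LTI systems on a single trajectory. arXiv:2202.07187.
10. L. Toso, L. Ye, J. Anderson. Learning stabilizing policies via an unstable subspace representation. arXiv:2505.01348.
11. S. Tatikonda, S. Mitter. Control under communication constraints. IEEE Trans. Automatic Control, 2004.
12. N. Halko, P.-G. Martinsson, J. Tropp. Finding structure with randomness. SIAM Review, 2011.
13. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
14. A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.

## Appendix A: Proofs and Additional Details for Section 3

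### A.1 Proof Preliminaries

A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries.

**Lemma A.1.** Let $Z_1,\dots,Z_J$ be independent standard Gaussian matrices, independent of some side information. A procedure reads finitely many products $Z_{j_i}v_i$. The indices $j_i$ are fixed, and each $v_i$ depends on the side information and earlier answers. Let $\Pi_j^\perp$ project onto the orthogonal complement of the vectors submitted to $Z_j$.

Given the side information and all answers, the matrices $Z_j\Pi_j^\perp$ are independent, each distributed as a fresh standard Gaussian matrix times $\Pi_j^\perp$. If the vectors submitted to each matrix are orthonormal, the answers are independent standard Gaussian vectors.

*Proof.* Induct on the queries. A query in the span of earlier queries to the same matrix reveals nothing. Any other query is equivalent to reading $Z_jv$, where $v$ is a unit vector determined by the past and orthogonal to those queries. Conditionally on the past, $Z_jv$ is standard Gaussian. It is independent of $Z_j(\Pi_j^\perp-vv^\top)$ and of the other matrices. ∎

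**Lemma A.2.** Let $Z$ be a $q\times q$ standard Gaussian matrix and let $X$ be fixed. Then

$$\mathbb P[\sigma_{\min}(X+Z)\le a]\le q^{3/2}a,\qquad \mathbb E\min\{1,\sigma_{\min}(X+Z)\}^{-1/2}\le1+q^{3/2}.$$

*Proof.* If $\sigma_{\min}\le a$, some column is within $\sqrt q\,a$ of the span of the others. Condition on the other columns and project onto a unit normal to them. The Gaussian density is below $1/2$, so this event has probability at most $\sqrt q\,a$. A union bound gives the first claim. Integrating the tail gives the second. ∎

### A.2 A Template for Hard Systems

Fix a smooth, concave, nondecreasing $\psi$ with $\psi(a)=a$ on $[0,1]$ and $\psi=2$ on $[3,\infty)$. Define $\mathrm{sat}(w)=\psi(\|w\|)w/\|w\|$, with $\mathrm{sat}(0)=0$. This map is 1-Lipschitz, and its Jacobian is Lipschitz with an absolute constant.

Let $\iota$ embed actions as the first block of the state. For an integer $k$, put

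$$J=\lfloor(T-1)/k\rfloor,\qquad \tau_j=1+(j-1)k,\qquad g=\tfrac\rho2(\Lambda/\rho)^k.$$

We take $k$ large enough that $g\ge2$. Call $\tau_1,\dots,\tau_J$ the *active times*, and note that $\tau_{J+1}\le T$. Our systems have the form

$$\pi_t^\star(x)=K_tx,\qquad f_t(x,u)=C_tx+b_t\,\iota\,\mathrm{sat}(u-K_tx).\tag{A.1}$$

At inactive times, $b_t=0$, $K_t=0$ and $C_t=\rho I$. At active times, $b_t=1$, $\|K_t\|\le5g/4$ and $\|C_t\|\le\rho/2$. The reference is zero. If $\|x_1\|\le1$, then $\|x_t\|\le4$ under any actions.

At active times, $\|A_t\|\le2g=\rho(\Lambda/\rho)^k$. An interval of length $t-s$ contains at most $(t-s)/k+1$ active times. Hence

$$\|\Phi_{t,s}\|\le(\Lambda/\rho)^k\Lambda^{t-s}.\tag{A.2}$$

**Lemma A.3.** Suppose (A.1) admits projections $P_t$ of rank at most $r$ with $\|(I-P_t)\Phi_{t,s}\|\le2\rho^{t-s}$. Adding one deterministic coordinate turns it into a time-invariant $(r,\Lambda,\rho,L)$-system with $L=O((\Lambda/\rho)^{2k})$. Trajectories and labels from $\|x_1\|\le1$ are unchanged.

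*Proof.* Add a clock $c_{t+1}=\rho c_t/2$. For large $c_1$, there are smooth functions $\chi_1,\dots,\chi_T:\mathbb R\to[0,1]$ with disjoint supports, such that $\chi_t=1$ near $c_t$ and $|\chi_t'|,|\chi_t''|\le\rho/20$. Put $\Sigma(x)=4\,\mathrm{sat}(x/4)$ and define

$$\pi^\star(c,x)=\sum_t\chi_t(c)K_t\Sigma(x),$$

$$f(c,x,u)=\Big(\frac{\rho c}2,\ \sum_t\chi_t(c)\big[C_t\Sigma(x)+b_t\,\iota\,\mathrm{sat}(u-\pi^\star(c,x))\big]\Big).$$

Since $\Sigma$ is the identity on the ball of radius 4, trajectories and labels are unchanged. The first and second derivatives of both maps are $O(g^2)$.

Each bracket has norm at most 10. Differences between closed-loop trajectories therefore satisfy

$$|\Delta c_{t+1}|+\|\Delta x_{t+1}\|\le\rho\big(|\Delta c_t|+\|\Delta x_t\|\big)+\|\Delta w_t\|,$$

which gives EISS with constant 2. Along the reference, the open-loop Jacobian is $\mathrm{diag}(\rho/2,A_t)$. The third property in Definition 2.1 follows from (A.2) and the hypothesis. ∎

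### A.3 The Construction

Set $N=4(n+m+1)^2$, $\nu=\varepsilon/\sqrt N$ and $\kappa=2(r+m+1)$. The state and its *feature* are

$$x=(p,y,z)\in\mathbb R^r\times\mathbb R^m\times\mathbb R^N,\qquad \phi(x)=(p,y,z/\sqrt N).$$

An episode starts at $(0,0,\varepsilon e_i)$, where its *tag* $i$ is uniform on $\{1,\dots,N\}$. At the active time $\tau_j$, define

$$K_{\tau_j}x=-g\Big(p+\frac{\Theta_j\phi(x)}{4\kappa}\Big),\qquad C_{\tau_j}x=\frac\rho2\Big(0,\ \frac{H_j(p,y)}\kappa,\ z\Big).$$

Here $\Theta_j\in\mathbb R^{r\times(r+m+N)}$ and $H_j\in\mathbb R^{m\times(r+m)}$ are independent standard Gaussian matrices.

Call a draw *admissible* if $\|\Theta_j\circ\phi\|\le\kappa$ and $\|H_j\|\le\kappa$ for every $j$. The hard family consists of the admissible draws, which satisfy the bounds in (A.1). For each $j$, the expected squared Frobenius norms of these two maps sum to at most $\kappa^2/4$. By Markov's inequality and independence,

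$$\mathbb P[\text{admissible}]\ge(3/4)^J.\tag{A.3}$$

**Lemma A.4.** Every admissible draw satisfies the hypothesis of Lemma A.3.

*Proof.* Write $q=(y,z)$. At an active time, $(p',q')=A_tx$ satisfies

$$\|p'-gp\|\le g\|x\|/4,\qquad \|q'\|\le\rho\|x\|/2.$$

Let $E_1=\mathbb R^r\times\{0\}$ and $E_{t+1}=A_tE_t$. We claim that $E_t$ is a graph $\{(p,W_tp)\}$ with $\|W_t\|\le2\rho/g\le1$. Inactive steps preserve $E_t$. At an active step, $x\in E_t$ has $\|p\|\ge\|x\|/2$. Thus $\|p'\|\ge g\|x\|/4$ and $\|q'\|\le(2\rho/g)\|p'\|$, proving the claim.

Define the seminorm $|x|_t=\|q-W_tp\|$. Then $\mathrm{dist}(x,E_t)\le|x|_t\le2\|x\|$. Modulo $E_t$, the vector $x$ equals $(0,q-W_tp)$. At an active time this gives

$$|A_tx|_{t+1}\le\Big(\frac\rho2+\frac{2\rho}g\cdot\frac g4\Big)|x|_t=\rho|x|_t.$$

The same bound holds at inactive times. Take $P_t$ to be the projection onto $E_t$. ∎

### A.4 Proof of Theorem 1

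The $n+m+1$ tags, including the deployment tag, are distinct with probability at least $7/8$. Condition on distinct tags and on the random seeds of the learner and its policy. We first work under the unconditioned Gaussian law of the matrices.

In this proof, a subscript $j$ on a state or action refers to time $\tau_j$. Every episode obeys

$$p_{j+1}=\rho^{k-1}\mathrm{sat}(w_j),\qquad w_j=u_j+gp_j+\frac g{4\kappa}\Theta_j\phi(x_j),\tag{A.4}$$

$$(y_{j+1},z_{j+1})=\frac{\rho^k}2\Big(\frac{H_j(p_j,y_j)}\kappa,\ z_j\Big).\tag{A.5}$$

In particular, clean trajectories have $p=y=0$ at all times.

Let $\Pi_j^\perp$ project onto the orthogonal complement of all training features at time $\tau_j$. Put $\omega_j=\|\Pi_j^\perp\iota\|$. Set $\mu=m/r$ if $m\ge r$, and $\mu=0$ otherwise. Then $\Gamma_m^{1+\mu}=\Lambda\rho^\mu$.

**Step 1: The demonstrations have a volume budget.** We show that each $\omega_j$ is positive and that, outside an event of probability $8^{-J}$, admissible draws satisfy

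$$\prod_{j=1}^J\omega_{j+1}\ge\Big[\frac\nu4\Big(\frac{\rho^k}{128\kappa^4}\Big)^J\Big]^\mu.\tag{A.6}$$

If $m<r$, some unit vector in $\mathbb R^r$ is orthogonal to all training $p$-blocks at time $\tau_j$. Then $\omega_j=1$, as required.

Suppose $m\ge r$. Let $F_j$ have the $m$ exploratory features as columns. Let $F_j^p$ be its first $r$ rows and $F_j^-$ its remaining rows. The tags are distinct, so $F_j^-$ has full column rank. Clean features are orthogonal to the ranges of both $F_j$ and $\iota$. Therefore

$$\iota^\top\Pi_j^\perp\iota=I_r-F_j^p(F_j^\top F_j)^{-1}(F_j^p)^\top.$$

Write $\mathrm{vol}\,F=\det(F^\top F)^{1/2}$. By the identity $\det(I-AB)=\det(I-BA)$, the displayed matrix has determinant $(\mathrm{vol}\,F_j^-/\mathrm{vol}\,F_j)^2$. Its largest eigenvalue is $\omega_j^2$, so

$$\omega_j^r\ge\frac{\mathrm{vol}\,F_j^-}{\mathrm{vol}\,F_j}>0.\tag{A.7}$$

Apply Gram–Schmidt to the exploratory vectors $(p_j,y_j)$ in episode order. When a vector adds no new direction, insert a new orthonormal direction by a fixed rule. This produces a matrix $V_j$ with $m$ orthonormal columns, whose range contains all these vectors.

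The training run can be simulated by querying each $H_j$ on these columns. By Lemma A.1, with the $\Theta_j$ as side information, the matrices $H_jV_j$ are independent standard Gaussian matrices. Put $s_j=\min\{1,\sigma_{\min}(H_jV_j)\}$. Lemma A.2 gives $\mathbb Es_j^{-1/2}\le\kappa^{3/2}$. By Markov's inequality,

$$\prod_{j=1}^Js_j\ge(64\kappa^3)^{-J}$$

outside an event of probability $8^{-J}$.

By (A.5), $\|F_{j+1}^-v\|\ge\frac{\rho^ks_j}{2\kappa}\|F_jv\|$ for every $v$. Hence

$$\mathrm{vol}\,F_{j+1}^-\ge\Big(\frac{\rho^ks_j}{2\kappa}\Big)^m\mathrm{vol}\,F_j.$$

Insert this into (A.7) and multiply over $j$. The volumes telescope. We have $\mathrm{vol}\,F_1=\nu^m$, and Hadamard's inequality gives $\mathrm{vol}\,F_{J+1}\le4^m$ for admissible draws. This proves (A.6).

**Step 2: The deployed state leaves the span of the data.** Let $\phi_j$ be the deployed feature and put $d_j=\|\Pi_j^\perp\phi_j\|$. The deployment tag is new, so $d_1=\nu$ and every $d_j$ is positive.

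Let $\mathcal F_j$ be generated by the training data, all the matrices $H_i$, and $\Theta_1,\dots,\Theta_{j-1}$. The deployed state and action at time $\tau_j$ are $\mathcal F_j$-measurable. Training accesses $\Theta_j$ only through its products with training features. By Lemma A.1, conditionally on $\mathcal F_j$,

$$\Theta_j\phi_j=(\text{an }\mathcal F_j\text{-measurable vector})+\mathcal N(0,d_j^2I_r).$$

Using the training data, choose a unit vector $a_{j+1}$ in the range of $\Pi_{j+1}^\perp$ with $\|\iota^\top a_{j+1}\|=\omega_{j+1}$. Let $\tilde\phi_{j+1}$ be the next deployed feature computed with $w_j$ in place of $\mathrm{sat}(w_j)$. Define

$$\alpha=\frac{\rho^{k-1}g}{4\kappa}=\frac{\Lambda^k}{8\kappa},\qquad \zeta_j=\frac{|\langle a_{j+1},\tilde\phi_{j+1}\rangle|}{\alpha\,\omega_{j+1}d_j}.$$

Given $\mathcal F_j$, the variable $\zeta_j$ is the absolute value of a Gaussian with variance one. It is also $\mathcal F_{j+1}$-measurable. Lemma A.2 with $q=1$ gives $\mathbb E\prod_j\zeta_j^{-1/2}\le2^J$. Thus $\prod_j\zeta_j\ge256^{-J}$ outside an event of probability $8^{-J}$.

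Suppose $\mathrm{Err}<1$. At time $\tau_j+1$, the deployed $p$-block is $\mathrm{sat}(w_j)$ and the expert's is zero. So $\|w_j\|<1$, and $\phi_{j+1}=\tilde\phi_{j+1}$. It follows that $d_{j+1}\ge\alpha\,\omega_{j+1}\zeta_jd_j$ for every $j$. For admissible draws outside the exceptional event,

$$4\ge d_{J+1}\ge\nu\,(\alpha/256)^J\prod_{j=1}^J\omega_{j+1}.\tag{A.8}$$

**Step 3: Conclusion.** Combine (A.6) and (A.8), use $2^{11}\kappa\le128\kappa^4$, and take the $(1+\mu)$-th root:

$$1\ge\frac\nu4\Big(\frac{\Gamma_m^k}{128\kappa^4}\Big)^J.$$

Choose $k$ so that $\Gamma_m^k/(128\kappa^4)\ge2\Gamma^k$. We have $kJ\ge T-k$ and $\nu\ge\Gamma^{-T}/(2(m+1))$. The right side is therefore at least

$$\frac{2^J\Gamma^{-k}}{8(m+1)},$$

which exceeds 1 for $T\ge T_0$. Hence $\mathrm{Err}=1$ on admissible draws outside the two exceptional events.

Now condition on admissibility. By (A.3), those events have total conditional probability at most $2\cdot6^{-J}$, which is below $1/8$ for $J\ge2$. Accounting for tag collisions gives $\mathbb P[\mathrm{Err}=1]\ge3/4$ on average over the family, and hence on some member. Lemmas A.3 and A.4 supply the required system properties. ∎

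## Appendix B: Proofs and Additional Details for Section 4

### B.1 Proof of Theorem 2

We may assume $m=d-1$. Use the template (A.1) with state $(p,z)\in\mathbb R^d\times\mathbb R^N$ and feature $\phi(x)=(p,z/\sqrt N)$. Take $N$, $\nu$ and the tags as in Appendix A.3. Put $\kappa^2=4(2d+1)$ and

$$C_{\tau_j}=0,\qquad K_{\tau_j}x=-\frac g{\kappa^2}\,\beta_j\langle\theta_j,\phi(x)\rangle,$$

where $\beta_j\in\mathbb R^d$ and $\theta_j\in\mathbb R^{d+N}$ are independent standard Gaussian vectors.

Call a draw admissible if $\|\beta_j\|\le\kappa$ and $\|\theta_j^\top\circ\phi\|\le\kappa$ for all $j$. Then (A.3) holds again. Let $P_t$ project onto $\iota\beta_j$, where $\tau_j$ is the last active time before $t$, and put $P_1=0$. Each $\Phi_{t,s}$ either has range in that line or equals $\rho^{t-s}I$. Lemma A.3 therefore applies with $r=1$.

Condition on distinct tags, the seeds and the injected noise. For $j\ge2$, clean features at time $\tau_j$ vanish. The exploratory features are $\rho^{k-1}\iota\,\mathrm{sat}(w^i_{\tau_{j-1}})$, which do not depend on the system. Since $m<d$, there is a fixed unit vector $a_j$ in the range of $\iota$ orthogonal to all of them. Let $a_1$ be the unit vector of the deployment tag.

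The training data do not depend on the independent standard Gaussians $\langle\theta_j,a_j\rangle$. Define

$$d_j=|\langle a_j,\phi_j\rangle|,\qquad \omega_{j+1}=|\langle a_{j+1},\iota\beta_j\rangle|,\qquad \alpha=\frac{\Lambda^k}{2\kappa^2}.$$

Let $\mathcal F_j$ be generated by all the $\beta_i$, the component of every $\theta_i$ orthogonal to $a_i$, and $\theta_1,\dots,\theta_{j-1}$. Given $\mathcal F_j$, the unsaturated coordinate $\langle a_{j+1},\tilde\phi_{j+1}\rangle$ is Gaussian with standard deviation $\alpha\omega_{j+1}d_j$. By induction this is almost surely positive, because saturation multiplies a vector by a positive scalar. Step 2 of Appendix A.4 now gives (A.8).

The $\omega_{j+1}$ are independent absolute standard Gaussians. By Lemma A.2, their product is at least $256^{-J}$ outside an event of probability $8^{-J}$. Thus, for admissible draws outside the two exceptional events, $\mathrm{Err}<1$ implies

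$$1\ge\frac\nu4\Big(\frac{\Lambda^k}{2^{17}\kappa^2}\Big)^J.$$

Choose $k=O(\log(2d))$ so that the fraction in parentheses is at least $2\Gamma^k$. Step 3 of Appendix A.4 completes the proof, with $L=\mathrm{poly}(d)$ and $T_0=O(\log^2(2d))$. ∎

### B.2 Parameters and Size of the Demonstrations

Until Appendix B.5, assume $m\ge r$ and $\Lambda^r\rho^m<1$. Set

$$M=\frac{8LT(m+1)d_u}{\rho\delta}.$$

Choose integers $1\le h\le\ell$ with

$$M^{12}\Lambda^{\ell-h}\rho^h\le1,\qquad M^3\rho^\ell(\Lambda/\rho)^{hr/m}\le1.\tag{B.1}$$

To do so, write $a=\log\Lambda$ and $b=\log(1/\rho)$. Since $ra<mb$, we can fix $\vartheta$ with

$$\frac a{a+b}<\vartheta<\min\Big\{1,\frac{mb}{r(a+b)}\Big\}.$$

For $h=\lceil\vartheta\ell\rceil$, the logarithms of the two left sides in (B.1) are at most

$$12\log M-\ell\big(\vartheta(a+b)-a\big)\quad\text{and}\quad 3\log M+a+b-\ell\big(b-\vartheta(a+b)r/m\big).$$

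Thus $\ell=O(\log M)$ suffices. Put

$$G=(\Lambda/\rho)^\ell,\qquad \sigma=G^{-10},\qquad \lambda=\sigma/G^2.$$

Then $M^{12}\le G\le M^{O(1)}$. We assume $\varepsilon\le G^{-45}$. Define $\sigma_{i,0}=\sigma$ and

$$\sigma_{i,j}=\max\big\{\sigma,\ M^3\rho^\ell(\Lambda/\rho)^{h\mathbf 1[i\in I_j]}\sigma_{i,j-1}\big\}.$$

An episode belongs to at most $qr/m+1$ of any $q$ consecutive groups. Unroll the recursion back to the last index at which it equals $\sigma$, and apply (B.1). This gives

$$\sigma\le\sigma_{i,j}\le G\sigma.$$

Let $\mathcal E_1$ be the event $\sum_{i,t}\|z_t^i\|^2\le M$. By Markov's inequality it has probability at least $1-\delta/2$. Write $\xi_t^i,\upsilon_t^i$ for the columns of $X_t,U_t$, and define the Taylor remainder $R_t$ by

$$X_{t+1}=A_tX_t+B_tU_t+R_t.\tag{B.2}$$

**Lemma B.1.** On $\mathcal E_1$, we have $\|\xi_{t_j}^i\|\le\sigma_{i,j}$ and $\|\xi_t^i\|+\|\upsilon_t^i\|\le M^2G\sigma$. Every column of $R_t$ has norm at most $G^{-7}\sigma$.

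*Proof.* At each time the second bound implies the third, since $L(M^2G\sigma)^2\le G^3\sigma^2=G^{-7}\sigma$. We prove the first two by induction on time, starting from $\varepsilon\le\sigma$.

While episode $i$ follows the expert after $t_{j-1}$, EISS gives $\|\xi_t^i\|\le L\rho^{t-t_{j-1}}\sigma_{i,j-1}$, and $\|\upsilon_t^i\|\le L\|\xi_t^i\|$. This gives the second bound at those times, and the first bound when $i\notin I_j$.

If $i\in I_j$, put $\gamma_i=\rho^{\ell-h}\sigma_{i,j-1}\ge\sigma/G$. Coasting starts with a deviation of at most $L\gamma_i$. Each action deviation is at most $M\gamma_i$, and each earlier remainder is at most $\gamma_i$. By (B.2), for $t_j-h\le t\le t_j$,

$$\|\xi_t^i\|\le L\Lambda^h\big(L+T(LM+1)\big)\gamma_i\le M^3\Lambda^h\gamma_i\le\sigma_{i,j}.$$

Both bounds follow. ∎

### B.3 Coasting Covers the Unstable Directions

Define the *ridge norm*

$$\|x\|_{(j)}^2=\min_{c\in\mathbb R^m}\ \|x-X_{t_j}c\|^2+\lambda^2\|c\|^2.$$

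The right side is the positive definite quadratic form $\lambda^2x^\top(X_{t_j}X_{t_j}^\top+\lambda^2I)^{-1}x$, so this is a norm.

**Lemma B.2.** With probability at least $1-\delta$, the event $\mathcal E_1$ holds and

$$\|\Phi_{t_j,t_{j-1}}e\|_{(j)}\le\|e\|/\sqrt T\qquad\text{for all }e\in\mathbb R^{d_x}\text{ and }1\le j\le J.$$

*Proof.* Fix $j$, and write $t=t_j$ and $s=t-h$. Define

$$\mathcal Cv=\sum_{q=0}^{h-1}\rho^q\,\Phi_{t,s+q+1}B_{s+q}v_q,\qquad v\in\mathbb R^{hd_u}.$$

Definition 2.1 gives $\|(I-P_t)\mathcal C\|\le TL^2\rho^{h-1}\le M^2\rho^h$.

*Open-loop growth is reachable through the inputs.* Let $\Psi$ denote the transition matrices of $A_i+B_iK_i$. Differentiating the EISS inequality gives $\|\Psi_{s+q,s}\|\le L\rho^q$. Variation of constants gives

$$\Phi_{t,s}=\Psi_{t,s}+\mathcal CW,\qquad (Wx)_q=-\rho^{-q}K_{s+q}\Psi_{s+q,s}x,\tag{B.3}$$

where $\|W\|\le\sqrt T L^2\le M^2$.

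*The coasting episodes sample the range of $\mathcal C$.* For $i\in I_j$, collect the columns $\xi_s^i/\gamma_i$ in $X$, the columns $\xi_t^i/\gamma_i$ in $Y$, and the stacked Gaussian inputs in $Z$. By (B.2) and (B.3),

$$Y=\mathcal C\Omega+E,\qquad \Omega=Z+WX.$$

Here $E$ is $\Psi_{t,s}X$ plus the propagated, normalized remainders. On $\mathcal E_1$, those remainders contribute at most $\sqrt m\,TL\Lambda^hG^{-6}\le\rho^h$ in norm. Also $\|X\|\le\sqrt mL\le M/8$. Hence

$$\|E\|\le M^2\rho^h,\qquad \|\Omega\|\le M^3.$$

Let the columns of $V$ be an orthonormal basis for the row space of $P_t\mathcal C$. This matrix is deterministic and has $r'\le r$ columns. Since $Z$ is independent of $X$, the matrix $V^\top\Omega$ is, given $X$, a shifted $r'\times r$ standard Gaussian matrix. Apply Lemma A.2 to its first $r'$ columns and take a union bound over $j$. With probability at least $1-Tm^{3/2}/M^2\ge1-\delta/2$, every such matrix has a right inverse of norm at most $M^2$. Intersect this event with $\mathcal E_1$.

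*Approximation.* Given $x$, choose $c$ with $V^\top\Omega c=V^\top Wx$ and $\|c\|\le M^4\|x\|$. If $r'=0$, take $c=0$. Then $P_t\mathcal C(Wx-\Omega c)=0$, so

$$\Phi_{t,s}x-Yc=\Psi_{t,s}x+(I-P_t)\mathcal C(Wx-\Omega c)-Ec.$$

The norm of this vector is at most

$$\big[L+M^2(M^2+M^7)+M^6\big]\rho^h\|x\|\le M^{10}\rho^h\|x\|.$$

Take $x=\Phi_{s,t_{j-1}}e$, so that $\|x\|\le L\Lambda^{\ell-h}\|e\|$. By (B.1), the residual is at most $\|e\|/M$. Moreover $Yc=X_tc'$, where $c_i'=c_i/\gamma_i$ for $i\in I_j$ and $c_i'=0$ otherwise. These coefficients satisfy

$$\lambda\|c'\|\le G^{-2}M^4L(\Lambda/\rho)^{\ell-h}\|e\|\le\|e\|/M.$$

The ridge norm is therefore at most $\sqrt2\|e\|/M\le\|e\|/\sqrt T$. ∎

### B.4 The Chunked Policy Has Polynomial Gain

**Lemma B.3.** On the event of Lemma B.2, $\|\hat K_t\|\le G^4$. Moreover, the linear system

$$y_1=0,\qquad y_{t+1}=A_ty_t+B_t\hat K_ty_{t_j}+w_t\quad(t_j\le t<t_{j+1})$$

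satisfies $\|y_t\|\le G^{12}\max_{s<t}\|w_s\|$ for $t\le T$.

*Proof.* Lemma B.1 gives $\|X_t\|,\|U_t\|\le\sqrt mM^2G\sigma\le G^4\lambda/2$. For a vector $y$, let $c$ be the minimizer defining $\|y\|_{(j)}$, and put $e=y-X_{t_j}c$. Then $\hat K_ty=U_tc$ and $\|y\|_{(j)}^2=\|e\|^2+\lambda^2\|c\|^2$. It follows that

$$\|y\|_{(j)}\le\|y\|\le G^4\|y\|_{(j)},\qquad \|\hat K_t\|\le G^4.$$

Start a chunk at $y$, with no disturbances. By (B.2), it ends at

$$y^+=X_{t_{j+1}}c+\Phi_{t_{j+1},t_j}e-\sum_{t=t_j}^{t_{j+1}-1}\Phi_{t_{j+1},t+1}R_tc.$$

The last sum has norm at most $TL\sqrt m\,G^{-6}\sigma\|c\|\le\lambda\|c\|/T$. The first term has ridge norm at most $\lambda\|c\|$. Lemma B.2 and Cauchy–Schwarz now give

$$\|y^+\|_{(j+1)}\le\lambda\|c\|+\frac{\|e\|}{\sqrt T}+\frac{\|y\|_{(j)}}T\le\Big(1+\frac2T\Big)\|y\|_{(j)}.$$

Since $(1+2/T)^T\le8$, any sequence of complete chunks amplifies the Euclidean norm by at most $8G^4$.

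A disturbance evolves in open loop until the next replanning time, gaining a factor of at most $LG$. A final partial chunk contributes at most $LG(1+TLG^4)\le G^6$. Summing over disturbances bounds the gain by $8LTG^{11}\le G^{12}$. ∎

### B.5 Proof of Theorem 3

**The case $\Gamma=1$.** Here $m\ge r$ and $\Lambda^r\rho^m<1$. Take $Q=G^{45}$ and work on the event of Lemma B.2. The claim is trivial if $\eta>1/Q$, so assume $\eta,\varepsilon\le G^{-45}$.

Put $y_t=x_t-x_t^\star$ and $\Delta_t=\|y_t\|+\|u_t-u_t^\star\|$. Practice 2 gives

$$u_t-u_t^\star=\hat K_ty_{t_j}+v_t,\qquad \|v_t\|\le2G^4\eta.$$

The expert's state-action pair is within $2L^2\varepsilon$ of the reference. By smoothness, $y_t$ follows the system of Lemma B.3 with

$$\|w_t\|\le2LG^4\eta+L(\Delta_t+2L^2\varepsilon)\Delta_t.$$

Suppose $\Delta_s\le G^{22}\eta$ for all $s<t$. At those times the last term is at most $\eta$, so $\|w_s\|\le G^5\eta$. Lemma B.3 gives $\|y_s\|\le G^{17}\eta$ for all $s\le t$. Hence

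$$\Delta_t\le(G^{17}+G^{21}+2G^4)\eta\le G^{22}\eta.$$

By induction, $\mathrm{Err}\le Q\eta$.

**General $\Gamma$.** Multiply states and actions at time $t$ by $\Gamma^{T-t}$. These factors are at least 1 and do not increase with $t$, so the Lipschitz and smoothness bounds are preserved. The rates in Definition 2.1 become $\Lambda/\Gamma$ and $\rho/\Gamma$. Both $\varepsilon$ and $\eta$ grow by a factor of at most $\Gamma^T$, and the rescaled error dominates the original error. It therefore suffices to prove $\mathrm{Err}\le Q\eta$ in the new coordinates.

If $\Gamma<\Lambda$, then $m\ge r$ and

$$(\Lambda/\Gamma)^r(\rho/\Gamma)^m=(\Gamma_m/\Gamma)^{r+m}<1.$$

Apply Practices 1 and 2 in the new coordinates and use the previous case.

If $\Gamma\ge\Lambda$, the rescaled transition matrices have norm at most $L$. Use no exploration and set $\hat K_t=0$. The conclusions of Lemma B.3 then hold with $G=M^{12}$, and the induction above applies unchanged. ∎
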